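\documentclass[a4paper,12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{On Pure Nash Equilibria of Discrete Preference Games on Grids with Product Metrics and Product Preferences:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Ishizuka and Kamiyama. The theorem says that a pure Nash equilibrium of a discrete preference game with a parameter $\alpha$ on a $k$-dimensional grid graph is computable in polynomial time, provided that the metric is a $1$-product of $k$ finite metrics and the $t$-th component of a player's preferred strategy depends only on her $t$-th grid coordinate.
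First, we show that under these conditions an equilibrium can simply be written down, unless the grid is a path: all players choose the same strategy if $\alpha\le 1/2$, and each player chooses her preferred strategy if $\alpha\ge 1/2$. The proof is a count of neighbors and the triangle inequality.
Second, we settle the remaining case of a path by the standard shortest-path recursion.
\end{abstract}

\section{Introduction}\label{SecIntro}
In a \emph{graphical game} \cite{KLS01}, the players are the vertices of an undirected graph $G=(V,E)$, and the cost of a player $i$ is determined by her own strategy and the strategies of her set of neighbors $N(i)$. A strategy profile $x=(x_i)_{i\in V}$ is a \emph{pure Nash equilibrium} if no player can lower her cost by changing her strategy while the others keep theirs.

Chierichetti et al.\ \cite{CKO18} introduced a class of graphical games in which each player weighs her own taste against agreement with her neighbors. A \emph{discrete preference game with a parameter} is a tuple $\mathcal G=(G,\mathcal M,(\beta_i)_{i\in V},\alpha)$. Here $\mathcal M=(L,d)$ is a finite metric space whose points are the strategies, $\beta_i\in L$ is the strategy that player $i$ prefers, and $0\le\alpha<1$. In a profile $x$, player $i$ pays
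\begin{equation}\label{EqCost}
 c_i(x)=\alpha\, d(x_i,\beta_i)+(1-\alpha)\sum_{j\in N(i)}d(x_i,x_j).
\end{equation}

These games always have a pure Nash equilibrium \cite{CKO18}, but finding one is $\mathtt{PLS}$-complete \cite{LBNPD19}. Polynomial-time algorithms are known for tree metrics and products of path metrics \cite{LBNPD19}, and for graphs of small treewidth \cite{DP06}. The main theorem of Ishizuka and Kamiyama \cite[Theorem~4.1]{IK22} adds a class in which neither the treewidth nor the factors of the metric are restricted. The graph is a grid, and both the metric and the preferred strategies are products along its axes (conditions (A) and (B) of Section~\ref{SecGrid}).

Their proof, which is the only earlier one that we know, has three steps. It represents the game as a cartesian product of $k$ games on paths. It proves that equilibria of the factors combine into an equilibrium of the product \cite[Theorem~4.4]{IK22}. It then solves each factor by the treewidth algorithm of Daskalakis and Papadimitriou \cite{DP06}. We prove the same theorem without products of games and without the result of \cite{DP06}.

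\subsection{Our Results}
\paragraph{Grids that are not paths}
Section~\ref{SecExplicit} shows that, under (A) and (B), no search is needed on a grid that is not a path. If $\alpha\le1/2$, any profile in which all players agree is an equilibrium. If $\alpha\ge1/2$, the list of preferred strategies in the input is itself an equilibrium.

The reason for the second statement is the following. In any one component, at most two neighbors of a player have a preference different from hers, and at least one neighbor has the same preference. That neighbor offsets one of the two, and the player's own preference offsets the other. This argument covers every instance of the theorem whose graph has treewidth greater than one.

\paragraph{Paths}
Section~\ref{SecPoly} completes the proof by treating the degenerate case of a path, where a one-line recursion finds an equilibrium. Thus we obtain the theorem for all dimensions, all side lengths, all finite factor metrics, and all $0\le\alpha<1$. No outside result is used.

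\subsection{Related Works}
Lolakapuri et al.\ \cite[Section~3]{LBNPD19} have observed that a consensus is an equilibrium when $\alpha\le1/2$ and no player is isolated, so part (i) of Theorem~\ref{ThmExplicit} is theirs. They have also noted that a best response in a product metric can be checked one component at a time \cite[Claim~3]{LBNPD19}.

Fanelli and Fotakis \cite[Theorems~1 and~2]{FF20} have proven the same alternative between consensus and preferred strategies, with the same threshold $1/2$, in a different model. There a player responds to a single aggregate of her neighbors, of weight $1-\alpha$. In Eq.~\eqref{EqCost} every neighbor has weight $1-\alpha$, and the alternative can fail (Example~\ref{ExPath}). Our observation is that (A) and (B) restore it on every grid other than a path.

Our use of the triangle inequality is the majority principle of location theory, usually attributed to Witzgall \cite{Wit64}: a point that carries at least half of the total weight minimizes the weighted sum of distances. For two strategies it appears in \cite[Observation~3.1]{CKO18}. Our treatment of paths is standard. It minimizes the potential function of \cite{CKO18} by dynamic programming, as in the Viterbi algorithm \cite{Vit67}.

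\section{Preliminaries}
\paragraph{Basic Notations}
We write $[m]=\{1,\dots,m\}$ and $n=|V|$. A \emph{consensus} is a profile in which all players play the same strategy. The \emph{truthful profile} is $\beta=(\beta_i)_{i\in V}$.

For positive integers $M_1,\dots,M_k$, the \emph{$k$-dimensional grid graph} with these side lengths has vertex set $[M_1]\times\dots\times[M_k]$. Two vertices $i=(i_1,\dots,i_k)$ and $j=(j_1,\dots,j_k)$ are adjacent when $\|i-j\|_1=1$. The grid is a path, possibly with a single vertex, exactly when at most one side length exceeds $1$.

\paragraph{Product Metric Spaces}
The \emph{$1$-product} of metric spaces $(L_1,d_1),\dots,(L_k,d_k)$ is the set $L_1\times\dots\times L_k$ with the distance $d(u,v)=\sum_{t}d_t(u^t,v^t)$. Superscripts denote components. On such a space, the cost of player $i$ splits as $c_i=\sum_t c_i^t$, where
\begin{equation}\label{EqPart}
 c_i^t(x)=\alpha\, d_t(x_i^t,\beta_i^t)+(1-\alpha)\sum_{j\in N(i)}d_t(x_i^t,x_j^t).
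\end{equation}
Hence $x$ is a pure Nash equilibrium if, for all $i$ and $t$, no change of $x_i^t$ decreases $c_i^t$.

In statements about running time, $\alpha$ and the distances are rational numbers. The metric may be given by the distance tables of its factors or by a single distance table.

\section{Discrete Preference Games on Grid Graphs}\label{SecGrid}
Let $\mathcal G=(G,\mathcal M,(\beta_i)_{i\in V},\alpha)$ be a discrete preference game with a parameter, where $G$ is a $k$-dimensional grid graph. The two conditions of \cite{IK22} are the following.
\begin{itemize}
 \item[(A)] $\mathcal M$ is the $1$-product of $k$ finite metric spaces $(L_1,d_1),\dots,(L_k,d_k)$.
 \item[(B)] For every $t\in[k]$, the component $\beta_i^t$ depends only on the coordinate $i_t$. That is, $\beta_i^t=\beta_j^t$ whenever $i_t=j_t$.
\end{itemize}

\begin{theorem}[Ishizuka and Kamiyama \cite{IK22}]\label{ThmMain}
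If $\mathcal G$ satisfies \textup{(A)} and \textup{(B)}, then a pure Nash equilibrium of $\mathcal G$ can be computed in polynomial time.
\end{theorem}

Section~\ref{SecExplicit} exhibits an equilibrium when $G$ is not a path, and Section~\ref{SecPoly} finishes the proof of Theorem~\ref{ThmMain}.

\subsection{Properties of Consensus and Truthful Profiles}\label{SecExplicit}

\begin{theorem}\label{ThmExplicit}
Suppose that $\mathcal G$ satisfies \textup{(A)} and \textup{(B)}, and that the grid $G$ is not a path.
\begin{itemize}
 \item[\textup{(i)}] If $\alpha\le1/2$, then every consensus is a pure Nash equilibrium.
 \item[\textup{(ii)}] If $\alpha\ge1/2$, then the truthful profile is a pure Nash equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
Let a player $i$ move the $t$-th component of her strategy by a distance $\delta$. Each distance in Eq.~\eqref{EqPart} that was zero increases by exactly $\delta$. By the triangle inequality, each other distance decreases by at most $\delta$.

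(i) In a consensus, the distance to every neighbor is zero, and $i$ has at least one neighbor. So $c_i^t$ changes by at least
\[
 -\alpha\delta+(1-\alpha)\delta=(1-2\alpha)\delta\ge0 .
\]

(ii) In the truthful profile, the distance to $\beta_i^t$ is zero. By (B), so is the distance to every neighbor $j$ with $j_t=i_t$. There is at least one such neighbor, because $M_s\ge2$ for some $s\ne t$. There are at most two other neighbors, namely those with $j_t=i_t\pm1$. So $c_i^t$ changes by at least
\[
 \alpha\delta+(1-\alpha)\delta-2(1-\alpha)\delta=(2\alpha-1)\delta\ge0 .\qedhere
\]
\end{proof}

\subsection{Polynomial-time Solvability}\label{SecPoly}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
If $G$ is not a path, we compare $\alpha$ with $1/2$ and output a profile given by Theorem~\ref{ThmExplicit}.

If $G$ is a path, we rename its players $1,\dots,n$ in order. For each $t$, we choose $x_1^t,\dots,x_n^t\in L_t$ so as to minimize
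\begin{equation}\label{EqPath}
 \alpha\sum_{i=1}^{n}d_t(x_i^t,\beta_i^t)+(1-\alpha)\sum_{i=2}^{n}d_t(x_{i-1}^t,x_i^t).
\end{equation}
The terms that contain $x_i^t$ add up to $c_i^t(x)$. Hence no change of $x_i^t$ decreases $c_i^t$, and $x$ is a pure Nash equilibrium.

To find a minimizer, let $f_i(a)$ be the least total of the terms of \eqref{EqPath} that involve only players $1,\dots,i$, subject to $x_i^t=a$. Then $f_1(a)=\alpha\, d_t(a,\beta_1^t)$, and for $i\ge2$,
\[
 f_i(a)=\alpha\, d_t(a,\beta_i^t)+\min_{b\in L_t}\bigl\{f_{i-1}(b)+(1-\alpha)\,d_t(b,a)\bigr\}.
\]
We take $x_n^t$ to minimize $f_n$ and follow the minimizing choices of $b$ backwards. In total this takes $O(n\sum_t|L_t|^2)$ arithmetic operations. Each number computed is a sum of fewer than $2n$ weighted input distances, so it has polynomial length. If the metric is given by a single table, we run the same procedure with $(L,d)$ as the only factor.
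\end{proof}

The proof is now complete. The next example shows that paths must be excluded from Theorem~\ref{ThmExplicit}.

\begin{example}\label{ExPath}
Let $k=1$, $M_1=3$, and $\alpha=3/5$. Let $L$ consist of three preferred strategies $\beta_1,\beta_2,\beta_3$ at pairwise distance $2$, together with a point $o$ at distance $1$ from each of them. Conditions (A) and (B) hold trivially. An end player who moves a distance $\delta>0$ away from her preferred strategy increases her cost by at least $(3/5-2/5)\delta$. Thus $x_1=\beta_1$ and $x_3=\beta_3$ in every equilibrium. The middle player then pays $7/5$ at $o$, pays $8/5$ at $\beta_2$, and pays $2$ at $\beta_1$ or $\beta_3$. The only equilibrium is therefore $(\beta_1,o,\beta_3)$, which is neither a consensus nor truthful.\qed
\end{example}

\begin{remark}\label{RemWeaker}
The count in Theorem~\ref{ThmExplicit} also applies to some games that violate (B). Assume (A), and let all $k$ side lengths be at least $2$. In place of (B), assume that for each $t$ the component $\beta_i^t$ depends only on the coordinates $(i_s)_{s\in I_t}$, where $I_t\subseteq[k]$ has size $r_t\le 2k/3$. Again let player $i$ move her $t$-th component by $\delta$.

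Suppose that $\alpha\le k(1-\alpha)$. Since $i$ has at least $k$ neighbors, leaving a consensus changes $c_i^t$ by at least $(k(1-\alpha)-\alpha)\delta\ge0$. Hence every consensus is an equilibrium.

Suppose that $\alpha\ge k(1-\alpha)$. At least $k-r_t$ neighbors $j$ have $\beta_j^t=\beta_i^t$, and at most $2r_t$ do not. Leaving the truthful profile thus changes $c_i^t$ by at least
\[
 \bigl(\alpha+(1-\alpha)(k-3r_t)\bigr)\delta\ge(1-\alpha)(2k-3r_t)\delta\ge0 .
\]
Hence the truthful profile is an equilibrium. For $k=3$, this allows each component of the preferences to depend on two of the three coordinates.
\end{remark}

\section{Conclusion}
We have reproved the grid theorem of Ishizuka and Kamiyama from the definitions. Under conditions (A) and (B), a consensus or the truthful profile is an equilibrium on every grid that is not a path, and one can be output without reading any distance. Computation is needed only on paths. We have not addressed the other results of \cite{IK22}, such as their product theorem for arbitrary graphs.

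Ishizuka and Kamiyama ask whether the problem remains tractable when (A) or (B) is dropped. Remark~\ref{RemWeaker} relaxes (B) for $k\ge3$ when all side lengths are at least $2$. Our argument does not settle their question for arbitrary preferences, even on a two-dimensional grid.

\end{document}
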